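# Minimizing Energies in a Single Pass of Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Fusion algorithms are attractive because a label or proposal can be used and then thrown away. Their constant-factor guarantees do not survive this use: α-expansion must revisit its labels, and the bound for hierarchical fusion grows with the depth of its tree. We show that the loss is avoidable. Consider a Potts energy on any graph with $n$ pixels and $k$ labels, with arbitrary integer weights and data costs in $[0,W]$. For fixed $\varepsilon>0$, we give a deterministic polynomial-time $(4+\varepsilon)$-approximation that reads each label once, in any order. Besides the graph and the workspace for a graph cut, it stores $n\log^{O(1/\varepsilon)}(nkW)$ numbers. The result extends to streams of arbitrary proposals under bounded pairwise costs, with seams charged in full. In pseudo-polynomial time it also extends to hierarchical smoothness costs of logarithmic depth, if labels arrive subtree by subtree. Label costs are not covered.

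**Keywords** Energy minimization · Fusion moves · Graph cuts · Streaming algorithms · Hierarchical models

## 1 Introduction

Many labeling problems in vision have far more labels than can be kept in memory. Each label may be a sampled plane, a motion, or the output of another algorithm, and it comes with a cost at every pixel. The usual remedy is *fusion*: generate a candidate, merge it into the current solution by a graph cut, and discard it.

The difficulty is that a candidate may look useless when it is discarded and become essential later. Each merge can damage a region of the optimal labeling in proportion to that region's boundary, and successive merges add up their damage. Delong et al. (2012) bounded this effect for merges organized in a tree. Their bound has one term per level. A shallow tree therefore gives a good bound but holds many labelings at once, while a deep tree saves memory and gives a weak bound.

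We ask whether this trade-off belongs to the problem or only to the algorithm. Can a small population of labelings, maintained while candidates go by once, stand in for all of them?

We show that it can. With polylogarithmic memory per pixel, our algorithm comes within $\varepsilon$ of the factor 4 that hierarchical fusion guarantees on a tree of depth *two*. The factor does not depend on the number of labels, the graph, or the spread of the edge weights. The last point matters because contrast-sensitive weights span many orders of magnitude.

Our main tool is a nested family of minimum cuts that we call a *front*. It is computed without knowing the optimal labeling, yet every region can be split cheaply along some cut of the family. This lets different stored labelings serve different parts of a region, without paying for the region's boundary once per part.

## 2 Review of Related Work

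Let $\mathcal P$ be a set of $n$ pixels and $\mathcal N$ a set of edges. The Potts energy of a labeling $f:\mathcal P\to\{1,\dots,k\}$ is

$$E(f)=D(f)+V(f)=\sum_{p\in\mathcal P}D_{f_p}(p)+\sum_{pq\in\mathcal N}w_{pq}\,[f_p\ne f_q].\tag{1}$$

All $D_t(p)$ and $w_{pq}$ are integers in $[0,W]$. A *single-pass* algorithm knows the weighted graph, $k$ and $W$. It then receives the vectors $D_1,\dots,D_k$, once each, in an arbitrary order. We count memory in words of $O(\log(nkW))$ bits.

With unrestricted access to the labels, both α-expansion (Boykov et al., 2001) and LP rounding (Kleinberg and Tardos, 2002) achieve a factor of 2. This is optimal in polynomial time under the Unique Games Conjecture (Manokaran et al., 2008). One cycle of α-expansion has no constant bound.

**Example 1** Take two pixels with $w_{pq}=2$, $D_t(p)=t$ and $D_t(q)=2(k-t)$. Starting from label 1, each optimal expansion moves both pixels. The cycle ends with energy $k$, whereas the labeling $(1,k)$ has energy 3.

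Lempitsky et al. (2010) introduced the fusion of arbitrary proposals. Kumar and Koller (2009) and Delong et al. (2012) proved bounds for fusion along a tree, and Dokania and Kumar (2015) extended that approach to cliques. On a balanced tree of fan-in $s$, the $h$-fusion algorithm of Delong et al. can be run in a single pass. Their Theorem 5 then gives the fourth row of Table 1. This is the best published single-pass bound that we know of, and it is constant only if $s=k^{\Omega(1)}$.

**Table 1** Algorithms for the Potts energy with arbitrary weights.

| algorithm | single pass | words per pixel | factor |
|---|---|---|---|
| store everything, then solve | yes | $k$ | 2 |
| α-expansion to convergence | no | $O(1)$ | 2 |
| α-expansion, one cycle | yes | $O(1)$ | $\Omega(k)$ in the worst case |
| $h$-fusion, fan-in $s$ | yes | $O(s\log_s k)$ | $2\lceil\log_s k\rceil$ |
| **this work** | yes | $\log^{O(1/\varepsilon)}(nkW)$ | $4+\varepsilon$ |

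An analogous dependence on depth was removed for streaming metric clustering by Charikar et al. (2003). Their argument uses the triangle inequality on assignment costs, which is unavailable here.

**Our contributions** For every fixed $\varepsilon>0$,

a) we introduce fronts and prove that they split every region cheaply,

b) we give a single-pass $(4+\varepsilon)$-approximation for (1) in near-linear memory, and

c) we derive single-pass bounds for arbitrary proposals with bounded pairwise costs, and for hierarchical smoothness costs whose labels arrive in tree order.

Section 3 reviews fusion and Section 4 introduces fronts. Section 5 describes the algorithm and Section 6 proves its bound. Section 7 gives the extensions, and Section 8 discusses limitations. Three longer proofs are in the appendices.

## 3 Review of Fusion

A *measure* is a non-negative function on $\mathcal P$, extended to sets by summation, as in $D_t(A)$. For disjoint sets, $w(X,Y)$ is the total weight of the edges between them. We write $\partial X=w(X,\mathcal P\setminus X)$. The sum of the terms of $E(f)$ that lie entirely inside $X$ is $E_X(f)$. A term *touches* $X$ if it involves a pixel of $X$.

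Suppose we are given *proposals*: labelings that may be partial, at least one of them complete. A *stitching* $g$ chooses at each pixel a proposal that is defined there. Its energy $E'(g)$ is that of the resulting labeling, except that an edge always pays $w_{pq}$ if its ends choose different proposals. Expanding one proposal is a submodular binary problem, so a graph cut solves it.

The next lemma is the standard argument of Boykov et al. (2001). The geometric convergence in (b) is as in Gupta and Tardos (2000).

**Lemma 1**

(a) *If $g$ is a local minimum and proposal $h$ is defined on $X$, the terms of $E'(g)$ touching $X$ sum to at most $E_X(h)+\partial X$.*

(b) *Suppose all costs are multiples of $u$ and the initial energy is at most $2^ru$, with $r\ge1$ an integer. After $nr$ steps, each taking the best available expansion,*
$$E'(g)\le\sum_X\big(E_X(h_X)+\partial X\big)$$
*for every partition of $\mathcal P$ into parts $X$ and all proposals $h_X$ defined on them.*

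*Proof* Switching $X$ to $h$ changes only the terms touching $X$, and their new sum is at most $E_X(h)+\partial X$. This proves (a). Summing over at most $n$ parts shows that the best expansion removes at least a $1/n$ fraction of any excess in (b). After $nr$ steps the excess is below $u$, and hence is not positive. ∎

## 4 Fronts

Let $\eta$ be the reciprocal of a sufficiently large integer. At the end we take $\eta=\Theta(\varepsilon)$. Put

$$\Lambda=\lceil\log_2(nkW)\rceil+\eta^{-3},\qquad \theta=\Lambda^{-5},$$
$$N=n\lceil2+8\eta^{-1}\ln(1/\theta)\rceil,\qquad G=\lceil(1+2/n)^{N+1}\rceil.$$

Then $G=\Lambda^{O(1/\eta)}\le2^{O(\Lambda)}$. Constants hidden in the proofs are absolute.

Let $\gamma_0=1$, and let $\gamma_{j+1}$ be $(1+1/n)\gamma_j$ rounded up to a multiple of $1/n$. The ratio $\gamma_{j+1}/\gamma_j$ lies between $1+1/n$ and $1+2/n$.

**Definition 1** Given a *seed* $S\subseteq\mathcal P$, a *source* measure $\sigma$ and a *sink* measure $\nu$, we define $\mathrm{Front}(S,\sigma,\nu)$ as follows. Set $Q_{-1}=S$. For $i=0,\dots,N$, let $a_i(p)=\gamma_j$, where $j$ counts the sets among $Q_0,\dots,Q_{i-1}$ that contain $p$. Let $Q_i$ be the largest minimizer of

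$$F_i(Q)=\sum_{p\in Q,\ q\notin Q}a_i(p)w_{pq}+\nu(Q)-\sigma(Q)\qquad\text{over }Q\supseteq Q_{i-1}.$$

We call $Q_0$ the *core* and $Q_N$ the *hull*.

Each step is one graph cut. An edge becomes more expensive while the front rests on it, so the front is pushed outward. The construction is modeled on the weak inverse mean curvature flow of Huisken and Ilmanen (2001), though we use none of their results.

Give each pixel $q\notin Q_N$ a supply of $\sigma(q)+\sum_{p\in Q_N}a_N(p)w_{pq}$. No superset of $Q_N$ has smaller $F_N$. By the max-flow min-cut theorem, these supplies can therefore be routed inside $\mathcal P\setminus Q_N$, under capacities $w$, with each $q$ absorbing at most $\nu(q)$. Fix such a flow. The *used sink* $\bar\nu\le\nu$ is the absorbed amount outside the hull, and equals $\nu$ on the hull.

**Lemma 2** *Fronts have the following properties.*

(a) *Enlarging $S$ or increasing $\sigma-\nu$ can only enlarge each $Q_i$.*

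(b) *If $Y\cap S=\emptyset$, then $\bar\nu(Y)\le G(\sigma(Y)+\partial Y)$. If $\sigma=0$, then $\nu(Q_N)\le G(\partial Z+\nu(Z))$ for every $Z\supseteq S$.*

(c) *If $Y$ avoids the core, then $\sigma(Y)\le\nu(Y)+\partial Y$.*

(d) *Given $Y$, put $\chi(T)=\bar\nu(T\setminus S)+w(T\setminus S,\mathcal P\setminus Y)$ for $T\subseteq Y$. There is a partition $Y=X\cup Z$ with $Y\cap Q_0\subseteq X\subseteq Q_N$, with $\sigma(Z)\le\chi(Z)$, and with*
$$w(X,Z)\le\eta\min\{\chi(X),\chi(Z)\}+\theta\chi(Y).$$

*Proof* See Appendix A. ∎

Part (d) charges a new seam to the piece being removed. For this reason many splits cost little more than one.

**Lemma 3** *Take a set $A$ and a sequence of $r\le\eta/\theta$ fronts with sinks $\nu_1,\dots,\nu_r$. There is a partition $X_1,\dots,X_{r+1}$ of $A$ such that $X_j$ lies in the $j$th hull, all later parts avoid the $j$th core, and*
$$\sum_j\partial X_j\le(1+8\eta)\,\partial A+8\eta\sum_j\nu_j(A).$$

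*Proof* Put $Y_1=A$. Split $Y_j$ into $X_j$ and $Y_{j+1}$ by Lemma 2(d), and let $X_{r+1}=Y_{r+1}$. Let $x$ be the total weight between different parts, and let $M=\sum_j\nu_j(A)$. Both $\sum_jw(X_j,\mathcal P\setminus Y_j)$ and each $\partial Y_j$ are at most $\partial A+x$. Hence
$$x\le\eta(M+\partial A+x)+\theta M+r\theta(\partial A+x)\le2\eta(M+\partial A+x).$$
So $x\le4\eta(M+\partial A)$, and $\sum_j\partial X_j=\partial A+2x$. ∎

## 5 Single-Pass Fusion Algorithm

The algorithm has three components. A *blank label* summarizes the past up to a polylogarithmic factor. *Archives* remove that factor. A retention rule erases archives where the blank label has made them unnecessary. Whenever we store a label at a pixel, we store its data cost too.

### 5.1 The blank label

Each pixel keeps a *base list* of labels. Let $\Gamma(Y)$ be the least value of $E_Y$ over labelings drawn from these lists.

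**Lemma 4** *There is an integer $L=\Lambda^{O(1/\eta)}$ and a polynomial-time single-pass procedure using $O(n\Lambda^2)$ words with the following properties. It maintains base lists, each containing label 1, and measures $W/\eta\ge\mu_1\ge\mu_2\ge\cdots$ whose values are multiples of $1/n$. After label $t$,*
$$\mu_t(A)\le L\,(D_t(A)+\partial A)\qquad\text{for all }A.\tag{2}$$
*After the last label,*
$$\Gamma(Y)\le4\eta\,(\mu_k(Y)+\partial Y)\qquad\text{for all }Y.\tag{3}$$

*Proof* See Appendix B. ∎

Inequality (3) lets us pretend that there is an extra label $\bot$ with data cost $\mu_k$. Any region labeled $\bot$ can be filled in later, for a small surcharge on its boundary. Accordingly, for a measure $m$, let $E^m$ be the Potts energy with weights $(1+8\eta)w$ and an extra label $\bot$ of data cost $m$.

### 5.2 Archives

A *log* records some labels at each pixel. For every $t$ it defines a complete proposal: each pixel takes the last label $t'\le t$ recorded there, or $\bot$ if there is none. A log with $z$ entries defines at most $z+1$ distinct proposals.

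**Lemma 5** *Fix a positive measure $m$ with $m(\mathcal P)/\min_pm(p)\le2^{O(\Lambda)}$, and let $1/\kappa$ be a positive integer. There is a polynomial-time single-pass procedure, called an archive, that keeps $O(\Lambda)$ logs, each with at most $2G/(\eta\kappa)$ entries per pixel. For every label $t$ that it has read, every set $A$ has a partition into parts $X$, with proposals $h_X$ from these logs, such that*
$$\sum_X\partial X\le(1+8\eta)\,\partial A+O(\Lambda\kappa)\,m(A),$$
$$E^m_X(h_X)\le D_t(X)+(1+9\eta)\,\partial X+\kappa\,m(X).$$

*Proof* See Appendix C. ∎

An archive is accurate on $A$ only if $\kappa m(A)$ is small compared with $D_t(A)+\partial A$. By (2), the measure $m=\mu_t$ would do. However, $\mu_t$ keeps changing, so we must repeatedly open new archives and erase old ones.

### 5.3 Opening and erasing archives

Put $\kappa_1=\theta/L$ and $\kappa_2=\theta\kappa_1/G$. The *scales* are the numbers $\lambda=2^j\theta/n$ for $j=0,1,\dots$, up to the first that is at least $W/\eta$. There are $O(\Lambda)$ of them. We also write $\lambda$ for the constant measure.

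Let $U^\lambda_t$ be the hull of
$$\mathrm{Front}(\emptyset,\ \lambda,\ \kappa_1\mu_t),\tag{4}$$
and let $U^\lambda_0=\emptyset$. By Lemma 2(a) these sets grow with $t$, so one entry time per pixel and scale describes them all. By Lemma 2(b),
$$\kappa_1\mu_t(Y\cap U^\lambda_t)\le G(\lambda|Y|+\partial Y)\qquad\text{for all }Y.\tag{5}$$

Archives follow a dyadic schedule, as in Bentley and Saxe (1980). Let $\mathrm{low}(\tau)$ be the largest power of two dividing $\tau$, and define
$$R^\lambda_\tau=U^\lambda_\tau\setminus U^\lambda_{\tau-\mathrm{low}(\tau)},\qquad m^\lambda_\tau=\lambda+\mu_\tau\mathbf 1_{U^\lambda_\tau}.$$
Archive $(\lambda,\tau)$ has measure $m^\lambda_\tau$ and parameter $\kappa_2$. It reads the labels $\tau\le t<\tau+\mathrm{low}(\tau)$ and then closes.

The times $\tau$ whose archives read label $t$ are obtained by clearing low-order bits of $t$. There are $O(\Lambda)$ of them, and their sets $R^\lambda_\tau$ partition $U^\lambda_t$.

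For $t\ge\tau$, let $H^\lambda_{\tau,t}$ be the hull of
$$\mathrm{Front}\big(\emptyset,\ \theta^{-1}\mu_t\mathbf 1_{R^\lambda_\tau},\ \kappa_2m^\lambda_\tau\big).\tag{6}$$
A closed archive is retained only on this hull. By Lemma 2(a) the hull shrinks with $t$. It can therefore be recomputed by minimizing over subsets of the previous hull, which needs $m^\lambda_\tau$ only there.

```
SINGLE-PASS-FUSION
1  for t = 1, ..., k
2      update the base lists and μ_t                  // Lemma 4
3      for each scale λ
4          compute U_t^λ and open archive (λ, t)
5          give label t to each open archive of scale λ   // Lemma 5
6          erase each closed archive (λ, τ) outside the hull of (6)
7  fuse the all-⊥ proposal and all proposals of the remaining logs,
       under the energy E^{μ_k}
8  relabel the set Y of blank pixels by α-expansion on the graph
       induced by Y, using the base lists
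```

Lines 7 and 8 each take $O(n\Lambda)$ best expansions, as in Lemma 1(b). Line 7 starts from the all-$\bot$ proposal and line 8 from label 1. An archive whose hull is empty is deleted.

**Lemma 6** *For fixed $\eta$, the algorithm runs in polynomial time and uses $O(|\mathcal N|)+n\Lambda^{O(1/\eta)}$ words.*

*Proof* Only $O(\Lambda^2)$ archives are open at once, and an archive needs $\Lambda^{O(1/\eta)}$ words per retained pixel. For a closed archive, Lemma 2(b) with $Y=\mathcal P$ gives
$$\kappa_2\lambda\,|H^\lambda_{\tau,t}|\le G\theta^{-1}\mu_t(R^\lambda_\tau).$$
At a fixed scale, a pixel lies in at most one set $R^\lambda_\tau$ for each value of $\mathrm{low}(\tau)$. So (5) with $Y=\mathcal P$ gives
$$\sum_{\tau\le t}\mu_t(R^\lambda_\tau)\le O(\Lambda)\,\mu_t(U^\lambda_t)\le O(\Lambda)\,G\lambda n/\kappa_1.$$
Hence $\sum_\tau|H^\lambda_{\tau,t}|\le n\Lambda^{O(1/\eta)}$. All numbers have $O(\Lambda)$ bits. The work consists of polynomially many graph cuts, which share one workspace. ∎

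## 6 Approximation Bound

The following lemma says that the retained proposals can imitate every discarded label on every region.

**Lemma 7** *For every label $t$, every set $A$ has a partition into parts $X$, with proposals $h_X$ available at line 7, such that*
$$\sum_X\Big(E^{\mu_k}_X(h_X)+(1+8\eta)\,\partial X\Big)\le\big(1+O(\Lambda^{-2})\big)D_t(A)+\big(2+O(\eta)\big)\,\partial A.$$

*Proof* Let $b=D_t(A)+\partial A$. If $b=0$, then $\mu_k(A)=0$ by (2), and the all-$\bot$ proposal suffices. Assume $b\ge1$. We partition $A$ in three stages.

**Stage 1: by scale.** Apply Lemma 3 to $A$ with the fronts (4) at time $t$, in increasing order of $\lambda$. At the largest scale the source dominates the sink, so the core is $\mathcal P$ and nothing is left over. We obtain parts $A_\lambda\subseteq U^\lambda_t$. Since $\kappa_1\mu_t(A)\le\theta b$ by (2),
$$\sum_\lambda\partial A_\lambda\le(1+8\eta)\,\partial A+O(\Lambda\theta b)=O(b).$$

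At the smallest scale, $\lambda|A_\lambda|\le\theta\le b$. At any other scale, $A_\lambda$ avoids the core of scale $\lambda/2$, so Lemma 2(c) gives $\lambda|A_\lambda|\le2(\theta b+\partial A_\lambda)=O(b)$. Applying (5) at time $\tau$ now shows that
$$\kappa_2\,m^\lambda_\tau(A_\lambda)=O(\theta b)\qquad\text{for every }\tau.\tag{7}$$

**Stage 2: by time.** Fix $\lambda$, and list the archives $(\lambda,\tau)$ that read $t$ from newest to oldest. Apply Lemma 3 to $A_\lambda$ with their fronts (6) at the final time $k$. We obtain parts $A_{\lambda\tau}\subseteq H^\lambda_{\tau,k}$ and a leftover part $A_{\lambda0}$. By (7), their boundaries sum to at most $(1+8\eta)\partial A_\lambda+O(\Lambda\theta b)$.

Let $Z_{\lambda\tau}$ be the union of the parts that follow $A_{\lambda\tau}$. It avoids the core of the front for $(\lambda,\tau)$ and has boundary $O(b)$. Lemma 2(c) and (7) give
$$\mu_k(Z_{\lambda\tau}\cap R^\lambda_\tau)=O(\theta b).\tag{8}$$

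**Stage 3: within an archive.** For $\tau\ge1$, partition $A_{\lambda\tau}$ by Lemma 5 for archive $(\lambda,\tau)$. Its logs were never erased on $H^\lambda_{\tau,k}$, so the required proposals are intact there. Give each leftover $A_{\lambda0}$ the all-$\bot$ proposal. There are $O(\Lambda^2)$ pairs $(\lambda,\tau)$, so by (7) the final parts satisfy
$$\sum_X\partial X\le(1+8\eta)^3\,\partial A+O(\Lambda^3\theta b).\tag{9}$$

Lemma 5 charges $m^\lambda_\tau$ for blank pixels of $A_{\lambda\tau}$, whereas we must charge $\mu_k$. A pixel $p\in A_{\lambda\tau}$ lies in exactly one set $R^\lambda_{\tau'}$ of the Stage 2 list. There are two cases.

- If $\tau'\le\tau$, then $p\in U^\lambda_\tau$, so $\mu_k(p)\le\mu_\tau(p)\le m^\lambda_\tau(p)$.
- If $\tau'>\tau$, then $p\in Z_{\lambda\tau'}\cap R^\lambda_{\tau'}$. This case includes all leftover pixels.

By (8), pixels in the second case have total $\mu_k$-measure $O(\Lambda^2\theta b)$. With Lemma 5 and (7), this yields
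$$\sum_XE^{\mu_k}_X(h_X)\le D_t(A)+(1+9\eta)\sum_X\partial X+O(\Lambda^2\theta b).$$
Combine this with (9) and $\Lambda^3\theta=\Lambda^{-2}$. ∎

We can now state the main result.

**Theorem 1** *Fix $\varepsilon>0$. There is a deterministic single-pass algorithm for the Potts energy (1), on any graph with integer weights and data costs in $[0,W]$, whose output $\hat f$ satisfies*
$$E(\hat f)\le(1+\varepsilon)\,D(f)+(4+\varepsilon)\,V(f)\qquad\text{for every labeling }f.$$
*It uses $O\big(|\mathcal N|+n\log^{O(1/\varepsilon)}(2nkW)\big)$ words and time polynomial in $n$, $k$ and $\log W$.*

*Proof* Apply Lemma 7 to each region $A_t=\{p:f_p=t\}$, noting that $\sum_t\partial A_t=2V(f)$. By Lemma 1(b), the stitching $g$ found at line 7 has
$$E'(g)\le\big(1+O(\Lambda^{-2})\big)D(f)+\big(4+O(\eta)\big)V(f).$$
By Lemma 1(b) and (3), line 8 achieves
$$E_Y(\hat f)\le2\Gamma(Y)\le8\eta\,(\mu_k(Y)+\partial Y).$$
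The energy $E'(g)$ already includes the blank cost $\mu_k(Y)$ and a surcharge of $8\eta\,\partial Y$ on the edges leaving $Y$. Hence $E(\hat f)\le E'(g)$. Take $\eta$ to be a small multiple of $\varepsilon$ and use Lemma 6. ∎

To use the algorithm inside a hierarchy, we need a bound on each region separately.

**Lemma 8** *Run lines 7 and 8 to convergence, which takes time polynomial in $n$, $k$ and $W$. Then for every $t$ and $A$, the terms of $E(\hat f)$ touching $A$ sum to at most*
$$\big(1+O(\Lambda^{-2})\big)D_t(A)+\big(3+O(\eta)\big)\,\partial A.$$

*Proof* By Lemma 1(a), the terms of $E'(g)$ touching $A$ obey the bound of Lemma 7. They dominate the corresponding terms of $E(\hat f)$ that are not inside $Y$.

Let $Z=A\cap Y$. Apply Lemma 1(a), in the graph induced by $Y$, to the regions of a labeling that attains $\Gamma(Z)$. The terms inside $Y$ that touch $Z$ sum to at most
$$2\Gamma(Z)+w(Z,Y\setminus Z)\le8\eta\big(\mu_k(Z)+w(Z,\mathcal P\setminus Y)\big)+(1+8\eta)\,\partial A.$$
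The first summand is again covered by the blank costs and surcharges in $E'(g)$. ∎

## 7 Application: Proposals and Hierarchical Costs

### 7.1 Arbitrary proposals

Let the label space be arbitrary, and replace the Potts terms by any integer costs $0\le V_{pq}(\cdot,\cdot)\le w_{pq}$. No metric or submodularity condition is imposed, so truncated and robust priors are included. Define the *share* of pixel $p$ in the energy of a labeling $h$ by
$$e_h(p)=D_{h_p}(p)+\tfrac12\sum_qV_{pq}(h_p,h_q).$$

**Corollary 1** *Given a stream of complete proposals $h^1,\dots,h^k$, a single-pass algorithm with the resources of Theorem 1 finds $\hat f$ such that, for every partition $A_1,\dots,A_k$ of $\mathcal P$,*
$$E(\hat f)\le(1+\varepsilon)\sum_te_{h^t}(A_t)+(4+\varepsilon)\sum_{t<t'}w(A_t,A_{t'}).$$

*Proof* Treat $t$ as a Potts label with data cost $e_{h^t}$, doubling all costs to make them integers. Store $h^t_p$ whenever $t$ is stored at $p$. If the algorithm returns $g$, put $\hat f_p=h^{g_p}_p$. Then
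$$e_{\hat f}(p)\le e_{h^{g_p}}(p)+\tfrac12\sum_qw_{pq}[g_p\ne g_q].\tag{10}$$
Sum over $p$ and apply Theorem 1. ∎

### 7.2 Hierarchical smoothness costs

Now let the pairwise terms be $w_{pq}V(f_p,f_q)$, with total $V(f)$. Here $V$ is symmetric, zero on the diagonal, and takes integer values in $[1,W]$ elsewhere. The labels are the leaves of a tree in which every internal node has at least two children. The tree and $V$ are given read-only.

Following Delong et al. (2012), let $V_j^{\max}$ be the largest cost between labels below node $j$. Let $V_j^{\min}$ be the smallest cost between labels below different children of $j$. Put $b_j=0$ at leaves, and at internal nodes put
$$b_j=V_j^{\max}+\max_{i\text{ child of }j}b_i,\qquad c=\max_j\,b_j/V_j^{\min}.$$
Their factor $2c$ is obtained with access to all child labelings of a node. We remove this requirement at the price of a factor of about 3.

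**Corollary 2** *Suppose the tree has depth at most $2\log_2(2nkW)$, and the labels of each subtree arrive consecutively. A single-pass algorithm with the memory bound of Theorem 1, and time polynomial in $n$, $k$ and $W$, achieves*
$$E(\hat f)\le(1+\varepsilon)\,D(f)+(6+\varepsilon)\,c\,V(f)\qquad\text{for every }f.$$

*Proof* A leaf supplies its constant labeling. At an internal node $j$, stream the child labelings $\hat f^i$ through the construction of Corollary 1, with weights $w_{pq}V_j^{\max}$ and with lines 7–8 run to convergence. Use a common $\Lambda$ at all nodes. Only the nodes on one root-to-leaf path are active at a time.

Let $P_i$ be the set of pixels whose label in $f$ lies below $i$. For each child $i$ of $j$, Lemma 8 and (10) give
$$e_{\hat f^j}(P_i)\le\big(1+O(\Lambda^{-2})\big)\,e_{\hat f^i}(P_i)+\big(3+O(\eta)\big)V_j^{\max}\,\partial P_i.$$
Expand this recursion from the root. The leading factors multiply to $1+O(1/\Lambda)$, and the leaves contribute $D(f)$.

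Consider an edge whose distinct labels have lowest common ancestor $j$. It lies on the boundary of $P_i$ exactly for the nodes $i$ strictly below $j$ on the two paths to those labels. The corresponding coefficients $V^{\max}$ sum to at most $2b_j\le2c\,V(f_p,f_q)$. ∎

For example, take a hierarchical Potts cost of any depth whose positive transition costs do not decrease toward the root. Round these costs up to powers of two, and merge adjacent nodes of equal cost. The depth becomes at most $\log_2W+2$, and $c\le2$. Corollary 2 then gives a factor of $24+\varepsilon$ for labels in tree order.

## 8 Discussion

The accumulation of error in hierarchical fusion is not forced by limited memory. For Potts energies, one pass and polylogarithmic memory per pixel give a constant factor, whatever the weights. The result is theoretical: the exponent of the logarithm and the number of graph cuts are large, and we make no claim of practical speed.

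**Population diversity** Delong et al. (2012) relate fusion to genetic algorithms, where the question is which individuals to keep. Our retention rule gives one provable answer. Old labelings survive only near unexplained energy, measured by $\mu_t$, for which they are still responsible.

**Label costs** Adding per-label costs to (1) lets it express set cover, even without edges. Offline, an $O(\log n)$ factor is available (Chekuri and Ene, 2011). In one pass and near-linear memory, assigning each element to a covering set cannot be done with ratio $o(\sqrt n)$ (Emek and Rosén, 2016). Theorem 1 therefore has no analogue for general label costs.

**Improving the bound** We do not know whether the factor 4 can be lowered to the offline factor 2. We also do not know whether $O(1)$ words per pixel suffice for a constant factor with arbitrary weights.

## A (Proof of Lemma 2)

**Part (a).** This is the usual comparison argument for submodular functions (Topkis, 1978). On feasible sets, $F_i(Q)$ equals $\partial Q-\beta_i(Q)$ plus a constant, where
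$$\beta_i(q)=\sigma(q)-\nu(q)+\sum_p(a_i(p)-1)w_{pq}.$$
Mark the enlarged instance by primes. By induction, $Q_j\subseteq Q'_j$ for $j<i$, so $\beta_i\le\beta'_i$. The set $Q_i\cap Q'_i$ is feasible for the original problem, and is no better there than $Q_i$. Submodularity and $\beta_i\le\beta_i'$ then show that $Q_i\cup Q'_i$ is no worse than $Q'_i$ for the primed problem. Since $Q'_i$ is the largest minimizer, $Q_i\subseteq Q'_i$.

**Two inequalities.** Fix $Y$. Put $X_i=Y\cap Q_i$, $X_{N+1}=Y$ and $T_i=X_i\setminus X_{i-1}$. Define
$$\Phi_i=\sum_{p\in X_i,\ q\in Y\setminus X_i}a_i(p)w_{pq}\quad(0\le i\le N),\qquad\Phi_{N+1}=0.$$

For $0\le i<N$, comparing $Q_i$ with $Q_i\cup T_{i+1}$ gives
$$\sum_{p\in X_i,\ q\in T_{i+1}}a_i(p)w_{pq}+\sigma(T_{i+1})\le w(T_{i+1},Y\setminus X_{i+1})+\chi(T_{i+1}).$$
For $i=N$, the same inequality follows from the flow that defines $\bar\nu$. Adding the edges from $X_i$ to $Y\setminus X_{i+1}$, and using $a_i\le a_{i+1}$, we get
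$$\Phi_i+\sigma(T_{i+1})\le\Phi_{i+1}+\chi(T_{i+1})\qquad(0\le i\le N).\tag{11}$$

For $0\le i\le N$, comparing $Q_i$ with $Q_i\setminus T_i$ gives
$$w(T_i,\mathcal P\setminus Q_i)+\nu(T_i)\le\sigma(T_i)+\sum_{p\in Q_i\setminus T_i,\ q\in T_i}a_i(p)w_{pq}.$$
Let $\rho=1+2/n$. In the last sum, either $p\in X_{i-1}$ and $a_i(p)\le\rho\,a_{i-1}(p)$, or $p\notin Y$ and $a_i(p)\le\rho^i$. Adding the edges from $X_{i-1}$ to $Y\setminus X_i$, we get, for $1\le i\le N$,
$$\Phi_i+\bar\nu(T_i)\le\rho\,\Phi_{i-1}+\sigma(T_i)+\rho^i\,w(T_i,\mathcal P\setminus Y).\tag{12}$$
Flow conservation gives (12) for $i=N+1$. If $Y\cap S=\emptyset$, it also holds for $i=0$, with $\Phi_{-1}=0$.

**Part (b).** By (12), the quantity $\rho^{-i}(\Phi_i+\bar\nu(X_i))$ increases by at most $\sigma(T_i)+w(T_i,\mathcal P\setminus Y)$ at step $i$. Summing from $i=0$ proves the first claim. For the second, take $Y=\mathcal P$ and sum from $i=1$. This gives $\bar\nu(\mathcal P)\le G(\partial Q_0+\nu(Q_0))$, and $Q_0$ minimizes the last expression among supersets of $S$.

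**Part (c).** Summing (11) from $i$ to $N$ gives
$$\Phi_i+\sigma(Y\setminus X_i)\le\chi(Y\setminus X_i).\tag{13}$$
If $Y$ avoids the core, take $i=0$.

**Part (d).** We use a growth argument in the spirit of Leighton and Rao (1999). We take $X=X_i$ for some $0\le i\le N$. The bound on $\sigma(Z)$ is then (13), and $w(X,Z)\le\Phi_i$. If $\chi(Y)=0$, then $\Phi_0=0$ by (13). Otherwise divide all quantities by $\chi(Y)$, and suppose that
$$\Phi_i>\eta\min\{\chi(X_i),1-\chi(X_i)\}+\theta\qquad\text{for all }0\le i\le N.$$

Let $\Psi_i=\Phi_i+\chi(X_i)$. By (11) and (13), this sequence is non-decreasing and lies in $(\theta,1]$. If $\chi(X_i)\le\frac12$, then $\Phi_i\ge\frac\eta2\Psi_i$. Otherwise $\Phi_i\ge\eta(1+\theta-\Psi_i)$.

For at least $N-n$ indices $i<N$, the set $T_{i+1}$ is empty, and then $\Psi_{i+1}\ge\Psi_i+\Phi_i/n$. At each such index, the non-decreasing ratio
$$\frac{\Psi_i}{1+\theta-\Psi_i}\in[\theta,1/\theta]$$
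grows by a factor of at least $1+\eta/(2n)$. But $(1+\eta/(2n))^{N-n}>\theta^{-2}$ by the choice of $N$, a contradiction. ∎

## B (Proof of Lemma 4)

We use the following fact here and in Appendix C.

**Observation 1** *Let $F(Z)=\partial Z+\nu(Z)$ for a measure $\nu$. Given sets $B_1,B_2,\dots$ and an integer $s\ge1$, some set $Z$ contains every pixel covered at least $s$ times and has $F(Z)\le\frac1s\sum_iF(B_i)$.*

Indeed, let $n_p$ count the sets containing $p$, and consider the sets $\{p:n_p\ge j\}$ for $j=1,\dots,s$. A pixel lies in at most $n_p$ of them. An edge $pq$ is cut by at most $|n_p-n_q|$ of them, and by at least that many $B_i$. So their $F$-values sum to at most $\sum_iF(B_i)$.

**The procedure.** Put
$$L_0=G/\eta,\qquad J=\lceil\log_2(n^2W/\eta)\rceil+1,\qquad\xi=1/(8L_0J),\qquad s=16J+4.$$
Start with label 1 in every list and $\mu=W/\eta$. Maintain sets $S^0=\mathcal P$ and $S^1,\dots,S^J$, the latter initially empty. The *level* of a pixel is the largest $j$ with $p\in S^j$.

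When label $t$ arrives, look for a set $B$, all of whose pixels have one level $j<J$, such that
$$\mu(B)>2L_0\,(D_t(B)+\partial B).\tag{14}$$
This takes one graph cut per level. While such a *piece* exists, do the following.

1. Add $t$ to the base lists of $B$.
2. Replace $\mu$ by the used sink of $\mathrm{Front}(\mathcal P\setminus B,\ D_t/\eta,\ \mu)$.
3. For each $i\ge1$, replace $S^i$ by a minimizer of $\partial Z+\xi\mu(Z)$. Here $Z$ ranges over the sets containing $S^i$ and all pixels that have been in $s$ pieces of level $i-1$.

When no piece remains, set $\mu_t=\mu$.

A pixel is in at most $sJ=O(\Lambda^2)$ pieces. This bounds the memory and the running time. Choosing integral flows keeps $\mu$ a multiple of $1/n$. Step 2 changes $\mu$ only on $B$. By Lemma 2(b) it leaves at most $L_0(D_t(B)+\partial B)$ there, so by (14) it removes at least half of $\mu(B)$.

**Part 1. Proof of (3).** Let $C_p$ be $3\eta$ plus $2\theta$ for each piece that has contained $p$. Then $C_p\le3\eta+2\theta sJ\le4\eta$. We maintain, for the current lists and measure,
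$$\Gamma(Y)\le\sum_{p\in Y}C_p\big(\mu(p)+w(p,\mathcal P\setminus Y)\big)\qquad\text{for all }Y.\tag{15}$$
Initially this holds because $\Gamma(Y)\le W|Y|$.

When a piece $B$ is processed, split $Y=X\cup Z$ by Lemma 2(d) for the front of step 2. Then $Z\subseteq B$, and $\mu$ is unchanged on $X$. Label $Z$ by $t$, at cost $D_t(Z)\le\eta\chi(Z)$, and label $X$ using the old inequality (15). The total is at most
$$\sum_{p\in X}C_p\big(\mu(p)+w(p,\mathcal P\setminus Y)\big)+2w(X,Z)+\eta\chi(Z).$$
The last two terms sum to at most $3\eta\chi(Z)+2\theta\chi(Y)$. Here $\chi(T)$ is the sum of $\mu(p)+w(p,\mathcal P\setminus Y)$ over $p\in T\cap B$, with the new $\mu$. So the terms of (15) on $Z$ cover $3\eta\chi(Z)$, and the increase of $C_p$ on $B$ covers $2\theta\chi(Y)$. Thus (15) persists, and it implies (3).

**Part 2. The last level has measure zero.** Let $\hat\mu^j(p)$ be the value of $\mu(p)$ when $p$ entered $S^j$, or its current value if $p\notin S^j$. Put $\hat F^j(Z)=\partial Z+\xi\hat\mu^j(Z)$. For $j\ge1$, call $Z$ *admissible* if it contains all pixels that have been in $s$ pieces of level $j-1$.

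We claim that after each step 3, $S^j$ minimizes $\hat F^j$ over all admissible sets. This holds initially. Suppose step 3 replaces $S$ by $S'$, and let $Z$ be admissible. Then $Z\cap S$ was admissible before, and $\hat F^j$ has not changed on subsets of $S$. Submodularity, induction and the choice of $S'$ give
$$\hat F^j(Z)\ge\hat F^j(Z\cup S)+\hat F^j(Z\cap S)-\hat F^j(S)\ge\hat F^j(Z\cup S)\ge\hat F^j(S').$$

Let $M_j=\hat\mu^j(S^j)$ at the end of the stream. Let $\mu_B$ be the measure of a piece $B$ just before it is processed. A piece of level $j$ lies in $S^j$ and loses at least half its measure, so $\sum_B\mu_B\le2M_j$ over these pieces. Such a piece also avoids $S^{j+1}$ at that time, so $\hat\mu^{j+1}(B)\le\mu_B$. By (14), $\partial B\le4J\xi\mu_B$. The claim and Observation 1 now give
$$\xi M_{j+1}\le\hat F^{j+1}(S^{j+1})\le\frac{(4J+1)\xi}{s}\sum_B\mu_B\le\frac{\xi M_j}2.$$
Hence $M_J\le2^{-J}nW/\eta<1/n$, so $M_J=0$. Therefore $\mu$ vanishes on $S^J$ at all times.

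**Part 3. Proof of (2).** Suppose label $t$ has been fully processed, and let $A_j$ be the pixels of $A$ at level $j$. Comparing $S^j$ with $S^j\cup A$ gives
$$w(A\cap S^j,A\setminus S^j)\le\partial A+\xi\mu(A).$$
Every edge between different levels is cut by some $S^j$, so
$$\sum_j\partial A_j\le(2J+1)\,\partial A+2J\xi\mu(A).$$
No $A_j$ with $j<J$ satisfies (14), and $\mu(A_J)=0$. Thus
$$\mu(A)\le2L_0\Big(D_t(A)+\sum_j\partial A_j\Big)\le2L_0\big(D_t(A)+(2J+1)\,\partial A\big)+\tfrac12\mu(A).$$
This proves (2) with $L=4L_0(2J+1)$. ∎

## C (Proof of Lemma 5)

Let $s=2G/(\eta\kappa)$, and choose $J=O(\Lambda)$ with $2^{-J}m(\mathcal P)<\min_pm(p)$.

**The procedure.** For each level $j=0,\dots,J-1$, keep a labeling $g^j$, initially all $\bot$. The log of level $j$ records the first $s$ labels that each pixel receives in $g^j$. Let $S^{j+1}$ be the set of pixels that have received at least $s$ labels in $g^j$.

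Put $K^0=\mathcal P$, and for $j\ge1$ let $K^j$ be the hull of $\mathrm{Front}(S^j,0,\kappa m)$. These hulls only grow, by Lemma 2(a). Let $\mathcal E^j$ be the energy $E^m$ with the blank cost set to zero outside $K^j$.

When label $t$ arrives, process the levels in increasing order. At level $j$, first update $K^j$. Then expand $t$ in $g^j$ on a set $B$ that minimizes the resulting energy $\mathcal E^j$ plus the penalty
$$\pi(B)=\eta\,(\partial B+\kappa m(B)).$$
This is one graph cut.

**The last seed is empty.** Each expansion lowers $\mathcal E^j$ by at least its penalty. The initial energy and all increases caused by the growth of $K^j$ total at most $m(K^j)$. So the penalties at level $j$ sum to at most $m(K^j)$. Observation 1 and Lemma 2(b) give
$$\kappa\,m(K^{j+1})\le\frac{G}{\eta s}\,m(K^j)=\frac\kappa2\,m(K^j).$$
Hence $K^J$, and therefore $S^J$, is always empty.

**The guarantee.** Consider the state just after label $t$. At any level, the chosen set $B$ was at least as good as $B\cup X$, for any $X$. Since $\pi(B\cup X)\le\pi(B)+\pi(X)$,
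$$\mathcal E^j_X(g^j)\le D_t(X)+(1+8\eta)\,\partial X+\pi(X)\le D_t(X)+(1+9\eta)\,\partial X+\kappa m(X).\tag{16}$$

Apply Lemma 3 to $A$ with the fronts of levels $J-1,\dots,1$, in that order. Call the parts $X_{J-1},\dots,X_1$ and the leftover $X_0$. Their boundaries satisfy the first bound of the lemma.

Each $X_j$ lies in $K^j$, so $\mathcal E^j$ and $E^m$ agree inside it. Each $X_j$ also avoids $S^{j+1}$, so the proposal that log $j$ defines for time $t$ agrees with $g^j$ on $X_j$. Later entries do not alter that proposal. Inequality (16) now gives the second bound. ∎
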